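# THE VALUE OF ROUTERS IN MULTI-ARMED BANDIT MODELS OF NETWORK INTRUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Kronzilber's intrusion model, an attacker with $n$ turns must infect a computer before collecting Bernoulli rewards from it. He may also sniff a router, which earns nothing but samples every computer in its subnetwork. We determine how much sniffing can help in two settings.

First, suppose that attacks are never detected, that the prior is Beta$(\alpha,\beta)$, and that subnetworks are disjoint and have size at most $M$. As $n,M\to\infty$ with the other parameters fixed, we prove a regret lower bound for all networks and policies. A chain of routers attains it, including the leading constant. For the uniform prior the optimal order is $n^{1/2}M^{-1/4}+n^{1/3}$. In general, sufficiently large subnetworks reduce the classical exponent $\beta/(\beta+1)$ to $\beta/(2\beta+1)$, and no further.

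Second, for one router and a uniform prior, we allow detection. When the horizon is at least sixteen mean infection times, we find the optimal gap to a fully informed attacker within a factor $O(\log^2n)$, uniformly in all parameters. With a fixed positive risk per attack and fixed attack and sniffing capabilities, the gap has exact order $\min\{(Mn)^{1/3},n^{1/2}\}$.

# CHAPTER 1: Introduction

This chapter describes the problem and summarizes what is proved.

## 1.1 Background and Motivation

Kronzilber [1] treats network intrusion as a multi-armed bandit (MAB) whose arms must be acquired. On a chain of computers without detection, he obtains regret of order $\sqrt n$ for a uniform prior and $n^{\beta/(\beta+1)}$ for a Beta$(\alpha,\beta)$ prior, up to logarithms. The latter is nearly linear when valuable computers are rare. Without routers these exponents cannot be improved, even if infection is free [2], [3].

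Section 3.5 of [1] introduces routers. It tentatively proposes sniffing for a logarithmic time and then attacking the most promising computer, but proves no guarantee. We ask how far routers can improve the rates above, and what a good router policy must look like.

## 1.2 Model and Approach

The attacker has two ways to learn. Sniffing has one price for a whole subnetwork. Testing a computer directly has an individual price, which includes the time to infect it and any risk of detection. A policy may interleave the two in any manner.

Our main lower bound divides the gain from a good computer into two parts. One is offset by the cost of testing computers, and the other by the cost of sniffing. The dividing point depends on how long the router had been sniffed when the test ended.

## 1.3 Novelty

Let $s$ be the probability that an attack succeeds, let $\kappa$ be the duration of a sniff, and put $c=1+1/s$. Assume a uniform prior, no detection, fixed $s$ and $\kappa$, and disjoint subnetworks of size at most $M$. The smallest regret over all networks and policies is then asymptotic to

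$$2\left(\frac{c\kappa}{M}\right)^{1/4}\sqrt n\quad\text{if }1\ll M\ll n^{2/3},\qquad\quad 3\left(\frac{c\kappa n}{2}\right)^{1/3}\quad\text{if }M\gg n^{2/3}.$$

Propositions 3.2.2 and 3.2.3 give the exact asymptotics for every Beta prior, including the transition between these regimes.

For a single router with a uniform prior and $n\ge16/s$, Propositions 3.3.1–3.3.3 cover every detection probability. They also show that any rule that sniffs for a predetermined time and then attacks one computer loses at least order $\sqrt n$, for fixed $s$ and $\kappa$. For fixed $M$, an adaptive stopping rule loses only $O(n^{1/3})$.

## 1.4 Research Questions

- What is the smallest regret that routers make possible?
- How large must subnetworks be to deliver it?
- When attacks are risky, how should sniffing be traded against further infections?

# CHAPTER 2: Background and Literature Review

This chapter reviews the closest results and identifies the ideas we borrow.

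## 2.1 Literature Review for Multi-armed Bandits

Berry, Chen, Zame, Heath and Shepp [2] study infinitely many Bernoulli arms with a uniform prior and give the asymptotic lower bound $\sqrt{2n}$. Bonald and Proutière [3] approach this constant with a two-target test, and obtain the sharp constant at order $n^{\beta/(\beta+1)}$ for more general priors. Chan and Hu [4] extend this beyond Bernoulli rewards. In these models each observation concerns one arm, which is why routers can go below their bounds. Our test of an individual computer adapts that of [3].

Bayati, Hamidi, Johari and Khosravi [5] show that, for uniform-like priors, the Bayesian regret with $M$ arms has order $\min\{M,\sqrt n\}$ up to logarithms. Like them, we discard arms when there are too many.

Mannor and Shamir [6] and Buccapatnam, Liu, Eryilmaz and Shroff [7] study actions that reveal the rewards of other arms. Their guarantees are adversarial or instance-dependent, and do not involve acquiring arms.

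Weitzman [8] solves costly search by reservation values. Kleinberg, Waggoner and Weyl [9] explain his solution by offsetting each inspection cost against the gain beyond the reservation value. We use that accounting idea. Here the reservation values move together as a router is sniffed, and no inspection reveals a mean exactly.

Chernoff [10] studies the sequential choice between two alternatives with a sampling cost and linear loss. The cube-root scale in our single-attack result, for fixed $M$, is the scale of his problem. We also use successive elimination [11] and a square-root form of the binomial tail bound due to Okamoto [12].

## 2.2 Literature Review for Cyber Models

The closest continuation of the router model that we know is the thesis of Chan [13]. Its published summary describes a star network whose switch is a "super-arm," with the aim of evaluating and improving bandit policies. We have consulted only that summary. We know of no earlier matching Bayesian bounds for growing subnetworks, or for sniffing combined with infection risk.

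# CHAPTER 3: Problem Formulation and Methodology

Section 3.1 defines the model. Section 3.2 treats general networks without detection, and Section 3.3 treats one router with detection.

## 3.1 Background

A network is a finite graph of computers and routers. Each router has a subnetwork of at most $M$ computers, and subnetworks are disjoint. The means $\mu_i$ of the computers are IID Beta$(\alpha,\beta)$. We work with the failure probabilities $x_i=1-\mu_i$.

The home node is a router, and initially no computer is infected. A node is *controlled* if it is joined to the home node through infected nodes. During $n$ turns the attacker may idle or take the following actions.

- **Attack** a neighbor of a controlled node. This takes one turn and succeeds with probability $s>0$. A failure is detected with probability $d$, in which case the source of the attack is removed.
- **Pull** a controlled computer $i$. This takes one turn and earns an observed Bernoulli$(\mu_i)$ reward.
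- **Sniff** a controlled router. This takes $\kappa\ge1$ turns and earns nothing. It returns one fresh Bernoulli$(\mu_i)$ sample from each computer in the subnetwork.

The integer $\kappa$ corresponds to $1/\ell$ in [1], where $\ell$ is the router's sampling rate. A *rational attacker* knows the graph, the prior and all parameters, but not the means. A *perfect attacker* also knows the means. By a policy we mean a possibly randomized policy of the rational attacker.

We generate the samples in advance, giving each computer a *sniff tape* and a *pull tape*. The likelihood of a history factors over computers. Hence the means remain independent given the history, and each posterior depends only on the entries read from that computer's tapes.

We write $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ when the bound holds in both directions.

## 3.2 Networks without Detection

In this section $d=0$, the parameters $\alpha,\beta,s,\kappa$ are fixed, and $M=M(n)\to\infty$. The regret is

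$$R=n-E[\text{total reward}].$$

All estimates are uniform over networks and policies.

### 3.2.1 The Optimal Sniffing Time

Put $a=1/(\beta B(\alpha,\beta))$ and $c=1+1/s$. The prior satisfies

$$F(z):=P(x_i\le z)\sim az^\beta,\qquad \varphi(j):=E(1-x_i)^j\sim a\Gamma(\beta+1)j^{-\beta},\tag{3.1}$$

as $z\to0$ and $j\to\infty$. For $t>0$ define

$$\theta(t)=\left(\frac{c\,\Gamma(\beta+2)}{nt^\beta}\right)^{1/(\beta+1)},\qquad G(z)=1-e^{-aMz^\beta}.$$

The number $\theta(t)$ serves as the reservation value of a computer that has shown $t$ ones, since

$$n\int_0^{\theta(t)}az^\beta\,dz=c\,a\Gamma(\beta+1)t^{-\beta}.\tag{3.2}$$

Define $y(t)>\theta(t)$ and $\rho=\rho(n,M)$ by

$$n\int_{\theta(t)}^{y(t)}G(z)\,dz=\kappa t,\qquad \rho=n\min_{t>0}y(t).\tag{3.3}$$

The minimum exists because $y$ is continuous and $y(t)\ge\max\{\theta(t),\kappa t/n\}$. Let $t_*$ be a minimizer, and set

$$\theta_*=\theta(t_*),\qquad y_*=y(t_*),\qquad k=\lceil t_*^{1+1/(2\beta)}\rceil.$$

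We will show that $\rho$ is the optimal regret, to leading order.

**Proposition 3.2.1** *We have $\theta_*\le y_*\le2\theta_*$, and*

$$t_*\asymp\min\{M^{1/(\beta+1)},n^{\beta/(2\beta+1)}\},\qquad \rho\,G(y_*)\asymp t_*,\qquad ny_*^{\beta+1}\asymp t_*^{-\beta}.$$

*Moreover, $ky_*\to0$, $\varphi(k)/\varphi(t_*)\asymp t_*^{-1/2}$, and $M\varphi(k)\gtrsim t_*^{1/2}$.*

**Proof** Differentiating (3.3) at the minimizer gives

$$\kappa t_*=\frac{\beta}{\beta+1}\,n\theta_*G(\theta_*).\tag{3.4}$$

Since $n(y_*-\theta_*)G(\theta_*)\le\kappa t_*$, we get $y_*\le2\theta_*$. Now $G(z)\asymp\min\{1,Mz^\beta\}$ and $n\theta_*^{\beta+1}\asymp t_*^{-\beta}$, so (3.4) yields

$$t_*\asymp\min\{(n/t_*)^{\beta/(\beta+1)},\,Mt_*^{-\beta}\}.$$

The displayed estimates follow, and in particular $t_*\to\infty$. From $t_*\lesssim n\theta_*$ we obtain $\theta_*\lesssim t_*^{-1-1/\beta}$. This bound, (3.1) and $M\gtrsim t_*^{\beta+1}$ give the assertions about $k$. ∎

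### 3.2.2 Lower Bound

**Proposition 3.2.2** *Under the assumptions of Section 3.2, every policy on every network satisfies $R\ge(1-o(1))\rho$.*

**Proof** Fix $\varepsilon\in(0,1/2)$. Set $y=(1-\varepsilon)y_*$ and $T=\lceil\rho G(y_*)/\kappa\rceil\asymp t_*$. Define the nonincreasing sequence

$$\vartheta(0)=y,\qquad \vartheta(j)=\min\{y,(1-\varepsilon)\theta(j)\}\ \ (1\le j<T),\qquad \vartheta(j)=0\ \ (T\le j\le\infty).$$

For large $n$ and all integers $j\ge0$,

$$n\int_{\vartheta(j)}^yG(z)\,dz\le(1-\varepsilon)\kappa j,\tag{3.5}$$

$$n\int_0^{\vartheta(j)}F(z)\,dz\le(1-\varepsilon)c\,\varphi(j).\tag{3.6}$$

For $1\le j<T$, inequality (3.5) follows by rescaling $z$ and using $y_*\le y(j)$. For $j\ge T$ it follows from the choice of $T$. Inequality (3.6) follows from (3.1) and (3.2) when $j$ exceeds a constant $j_0(\varepsilon)$. For $j\le j_0$ it holds because $nyF(y)\to0$.

We prove that $R\ge ny$ for large $n$. A computer outside all subnetworks is assigned a fictitious router that is never sniffed.

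*Step 1: Accounting.* Let $S_r$ count the completed sniffs of router $r$. For computer $i$, let

- $I_i$ indicate that it is infected;
- $D_i$ indicate that a zero is observed in one of its first $k$ pulls;
- $V_i$ count its pulls after the $k$th.

Each turn contributes $1-y$ minus its expected reward to $R-ny$. The expected number of attacks is at least $\sum_iEI_i/s$. The first $k$ pulls of $i$ contribute at least $E[D_i-kyI_i]$, and the later pulls contribute $E[(x_i-y)V_i]$. Since $ky\to0$,

$$R-ny\ge(1-y)\kappa\sum_rES_r+\sum_i\Big[\big(\tfrac1s-o(1)\big)EI_i+ED_i\Big]-\sum_iE\int_0^yV_i\mathbf 1\{x_i\le z\}\,dz.\tag{3.7}$$

Let $\lambda_i$ count the sniffs of $i$'s router completed before the $k$th pull of $i$, with $\lambda_i=\infty$ if that pull never occurs. Split the $i$th integral into an *early part*, where $z<\vartheta(\lambda_i)$, and a *late part*, where $z\ge\vartheta(\lambda_i)$.

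*Step 2: The early part.* This part is at most $n(\vartheta(\lambda_i)-x_i)^+$, and it vanishes unless $\lambda_i<T$. Call $i$ *clean* if its first $T$ sniff entries and first $k$ pull entries are all ones.

Consider a modified run in which both tapes of $i$ are replaced by ones and all other randomness is unchanged. Let $\lambda_i^\circ$ be the value of $\lambda_i$ in that run. It is independent of $x_i$ and of the true tapes of $i$. Put

$$\omega_i=E[\varphi(\lambda_i^\circ);\ \lambda_i^\circ<T].$$

If $i$ is clean and $\lambda_i<T$, then $\lambda_i=\lambda_i^\circ$. By independence and (3.6), the clean case contributes at most $(1-\varepsilon)c\,\omega_i$ in expectation.

Now suppose that $\lambda_i^\circ=j<T$ and that the first $j$ sniff entries of $i$ are ones. The two runs agree until a pull of $i$ returns zero or its $k$th pull is made. Thus $I_i=1$, and $D_i=1$ unless the first $k$ pull entries are all ones. Consequently

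$$EI_i\ge\omega_i,\qquad ED_i\ge\Big(1-\frac{\varphi(k)}{\varphi(T)}\Big)\omega_i=(1-o(1))\omega_i.\tag{3.8}$$

The unclean case contributes at most

$$ny\,P(i\text{ is infected before sniff }T,\ x_i\le y,\ i\text{ is not clean}).$$

Condition on the history at the infection, when $j<T$ sniff entries have been read. If they are all ones, the conditional probability of the last two events is at most $(T+k)yF(y)/\varphi(T)$.

If they include $f\ge1$ zeros, the posterior of $x_i$ is Beta$(\beta+f,\alpha+j-f)$. This is stochastically larger than Beta$(\beta+1,\alpha+T)$, so the conditional probability is at most

$$\frac{yF(y)}{E[x_i(1-x_i)^T]}=\frac{(\alpha+\beta+T)\,yF(y)}{\beta\varphi(T)}.$$

Since $nyF(y)=O(\varphi(T))$, the unclean contribution is $O(ky)EI_i$. The expected early part is therefore at most

$$(1-\varepsilon)c\,\omega_i+o(1)EI_i.\tag{3.9}$$

*Step 3: The late part.* Fix a router $r$ and $z\in(0,y)$, and let $\tau=\min\{j:\vartheta(j)\le z\}\in[1,T]$. The late integrands of the computers of $r$ sum to at most $n$. They vanish unless $S_r\ge\tau$ and, on completion of sniff $\tau$, some computer of $r$ with fewer than $k$ pulls has $x_i\le z$.

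Pad the subnetwork to size $M$ with independent dummy computers. Let $\pi_i$ be the probability that $x_i\le z$, given its first $T$ sniff entries and first $k$ pull entries. Condition on these entries for the whole subnetwork, and on the history through sniff $\tau$. For a computer with fewer than $k$ pulls, that history contains no additional entry. Hence the event just described has probability at most

$$E[Q;\ S_r\ge\tau],\qquad\text{where } Q=1-\prod_{i=1}^M(1-\pi_i).$$

The $\pi_i$ are IID with mean $F(z)$. They are largest when all entries are ones, so $\pi_i\le b:=F(z)/\varphi(T+k)=o(1)$. Put $W=\sum_i\pi_i$ and $\mathcal B=\{W>(1+\varepsilon/4)MF(z)\}$. Chernoff's bound gives

$$P(\mathcal B)\le\eta:=\exp\{-\varepsilon^2M\varphi(T+k)/48\}.$$

By Proposition 3.2.1, $\eta$ decays faster than any power of $t_*$. Outside $\mathcal B$, for large $n$ and uniformly in $z$,

$$Q\le1-e^{-W/(1-b)}\le(1+\varepsilon/2)G(z).$$

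Also $Q\le\min\{1,W\}$ and $EW^2\le2(MF(z))^2$, so $EQ^2=O(G(z)^2)$. By Cauchy–Schwarz,

$$n\int_0^yE[Q;\mathcal B]\,dz=O(t_*\sqrt\eta)=o(1).$$

To sum this error over routers, let $H_r$ be the event that $r$ is sniffed or one of its computers is infected. No tape of the subnetwork is read before $H_r$ occurs, so $H_r$ is independent of those tapes. Furthermore, $P(H_r)\le ES_r+\sum_{i\in r}EI_i$.

The event $S_r\ge\tau$ implies $H_r$, and it is equivalent to $z\ge\vartheta(S_r)$. By (3.5), the expected late part of the subnetwork is at most

$$(1+\tfrac\varepsilon2)\,nE\!\int_{\vartheta(S_r)}^yG(z)\,dz+o(1)P(H_r)\le\big(1-\tfrac\varepsilon2+o(1)\big)\kappa ES_r+o(1)\sum_{i\in r}EI_i.\tag{3.10}$$

*Step 4: Summation.* Substituting (3.8)–(3.10) into (3.7), and using $c=1+1/s$, we get

$$R-ny\ge\big(\tfrac\varepsilon2-o(1)\big)\kappa\sum_rES_r+(\varepsilon c-o(1))\sum_i\omega_i\ge0$$

for large $n$. Since $\varepsilon$ is arbitrary, the proof is complete. ∎

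### 3.2.3 Sniff-and-Test Algorithm

The *router chain* is a path of $n$ routers with the home node at one end. Each router is adjacent to the $M$ computers of its subnetwork.

1. **Require:** $t=\lceil t_*\rceil$, $m=\lceil t_*^{1/4}\rceil$, and $k,\theta_*,y_*$.
2. **Sniff** the current router $t$ times.
3. **For** each of its computers $i$, in index order:
   - If a sniff returned zero, set $\hat x_i=\infty$ and skip it.
   - Otherwise infect it and pull it up to $k$ times. At the first zero, set $\hat x_i=\infty$ and skip it.
   - After $k$ ones, pull until $m$ zeros appear. If this takes $N_i$ further pulls, set $\hat x_i=m/N_i$.
   - If $\hat x_i\le\theta_*$, select $i$ and go to step 5.
4. **If** $\min_i\hat x_i\le y_*$, select a minimizer. **Else** infect the next router and return to step 2.
5. **Pull** the selected computer until time runs out.

### 3.2.4 Performance Analysis

**Proposition 3.2.3** *Under the assumptions of Section 3.2, Sniff-and-Test has regret $(1+o(1))\rho$ on the router chain. The perfect attacker has regret $o(\rho)$ there.*

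**Proof** The tapes define $\hat x_i$ whether or not $i$ is reached, and the pairs $(x_i,\hat x_i)$ are IID. We first show that

$$P(\hat x_i\le v\theta_*)=(v^\beta+o(1))\,a\theta_*^\beta\quad\text{uniformly for }0\le v\le2,\tag{3.11}$$

$$E[(x_i-\hat x_i)^+;\ \hat x_i\le2\theta_*]=o(\theta_*^{\beta+1}).\tag{3.12}$$

Given $x_i=x$, the variable $N_i$ is a sum of $m$ geometric variables. Thus $\zeta=xN_i/m$ has mean one and variance at most $1/m$. Each geometric variable, multiplied by $x$, exceeds $u$ with probability at most $e^{1-u}$. Jensen's inequality then gives $Ee^{\zeta/2}\le2\sqrt e$.

Substituting $x=u\theta_*$, we have

$$P(\hat x_i\le v\theta_*)=a\theta_*^\beta\int_0^{1/\theta_*}\beta u^{\beta-1}(1-u\theta_*)^{\alpha-1+t+k}\,P(\zeta\ge u/v\mid x_i=u\theta_*)\,du.$$

Since $(t+k)\theta_*\to0$, dominated convergence proves (3.11) for each $v>0$, and monotonicity gives uniformity. For (3.12), replace the probability in the integral by $u\theta_*E[(1-1/\zeta)^+;\zeta\ge u/2]$. The expectation tends to zero and is $O(e^{-u/4})$, so dominated convergence applies again.

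Extend the chain and the time horizon so that the search finishes. Define the cost of a visit to a router as its number of unrewarded turns, plus $nx_i$ if computer $i$ is selected. The expected total cost bounds the regret.

Whether step 3 reaches $i$ depends only on the preceding computers. Once it is reached, the expected number of unrewarded turns spent on it is at most

$$c\varphi(t)+m\varphi(t+k)=(1+o(1))c\varphi(t)=nE(\theta_*-\hat x_i)^++o(n\theta_*^{\beta+1}).$$

Here we used Proposition 3.2.1, (3.2) and (3.11).

The expected number of computers reached in one visit is at most

$$\min\{M,1/P(\hat x_i\le\theta_*)\}=O(G(\theta_*)\theta_*^{-\beta}).$$

By Wald's identity and (3.4), the errors $o(n\theta_*^{\beta+1})$ sum to $o(t_*)$. Likewise, by (3.12), replacing $nx_i$ by $n\hat x_i$ for the selected computer understates the expected cost by at most $o(t_*)$.

Let $Y$ be the minimum of all $M$ estimates. A computer is selected exactly when $Y\le y_*$. Only the last computer reached can have an estimate below $\theta_*$. Therefore

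$$\sum_{i\text{ reached}}(\theta_*-\hat x_i)^++\sum_{i\text{ selected}}\hat x_i=\max\{\theta_*,Y\}\,\mathbf 1\{Y\le y_*\}.$$

Moving to the next router costs $1/s=o(t_*)$ on average. The expected cost of a visit is thus at most

$$\kappa t_*+ny_*P(Y\le y_*)-n\int_{\theta_*}^{y_*}P(Y\le z)\,dz+o(t_*).$$

By (3.11), $P(Y\le z)\sim G(z)$ uniformly on $[\theta_*,y_*]$. By (3.3), the last display equals $\rho P(Y\le y_*)+o(t_*)$. Visits are IID, and their expected number is $1/P(Y\le y_*)\asymp\rho/t_*$. Hence $R\le\rho+o(\rho)$, and Proposition 3.2.2 gives the reverse inequality.

Finally, the perfect attacker can advance to the first computer with $x_i\le\varepsilon y_*$. His regret is at most $\varepsilon\rho+O_\varepsilon(1/G(y_*))=\varepsilon\rho+o(\rho)$, for every $\varepsilon>0$. ∎

## 3.3 Model with Detection of Attacks

We now consider the star of [1, Section 3.5], in which the home router is adjacent to $M\ge2$ computers with a uniform prior. A detection removes the router and ends all rewards. The parameters are arbitrary subject to $n\ge16/s$, and **all implied constants in this section are absolute**.

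Define

$$q=(1-s)d,\qquad p=\frac{s}{s+q},\qquad C=\frac{1+qn}{s}.$$

Here $q$ is the risk per attack, and $p$ is the probability of obtaining a first infection before detection. The quantity $C$ measures the cost, in time and risk, of each further infection.

Let Gap denote the perfect attacker's expected reward minus that of the policy. Unlike [1], we do not normalize this difference. It is governed by

$$\Phi=\min\Big\{CM,\ \sqrt{\kappa CM},\ (\kappa^2Mn)^{1/3},\ \sqrt{Cn},\ (\kappa Cn)^{1/3},\ \sqrt{\kappa n},\ n\Big\}.\tag{3.13}$$

The first three terms correspond to infecting all computers, a shortlist, or just one. The next three arise from applying these strategies to a subset of the computers.

### 3.3.1 Perfect Attacker

Generate the attack outcomes as one IID sequence. Let $\sigma$ be the index of the first success or detection, and let $\mathcal E$ be the event that it is a success. This event has probability $p$ and is independent of $\sigma$.

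Outside $\mathcal E$, nobody earns anything. On $\mathcal E$, at most $(n-\sigma)^+$ pulls are possible, and the perfect attacker makes them all on the best computer. Write $x^*=\min_ix_i$, $\mu^*=1-x^*$ and $\Delta_i=x_i-x^*$. If $U_i$ counts the policy's pulls of $i$, then

$$\mathrm{Gap}=p\,E[\Lambda\mid\mathcal E],\qquad \Lambda=\mu^*(n-\sigma)^+-\sum_i\mu_iU_i\in[0,n].\tag{3.14}$$

### 3.3.2 Lower Bound

**Proposition 3.3.1** *On the star with a uniform prior and $n\ge16/s$, every policy has $\mathrm{Gap}\gtrsim p\Phi$. A policy that sniffs a predetermined number $u$ of times and then attacks only one computer has*

$$\mathrm{Gap}\gtrsim p\min\Big\{n,\ \kappa u+\frac n{u+1}\Big\}\gtrsim p\min\{n,\sqrt{\kappa n}\}.$$

**Proof** We condition throughout on $\mathcal E$ and $\sigma\le n/4$. Since $E\sigma\le n/16$, this event has probability at least $3p/4$. The conditioning does not affect the means, the tapes or later attack outcomes.

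Within the first $\lfloor n/2\rfloor$ turns, let $S$ count the completed sniffs, $I$ the infections, and $J$ the attacks after the first success. Let $\Delta$ be the smallest $\Delta_i$ among these infections, with $\Delta=\mu^*$ if $I=0$. Then

$$\Lambda\ge\mu^*(\kappa S+J),\qquad\Lambda\ge n\Delta/8.$$

Indeed, if fewer than $\sigma$ attacks are ever made, then $\Lambda\ge3\mu^*n/4$ and $J=0$. Otherwise $\Lambda$ is the sum of the shortfalls from $\mu^*$ over all turns except the first $\sigma$ attacks, and both bounds follow.

If one of the $J$ attacks is detected, then also $\Lambda\ge\mu^*n/2$. Given the means, this has probability $qEJ$, while $E(I-1)^+=sEJ$. Combining these facts,

$$\mathrm{Gap}\gtrsim p\,E[\kappa S+C(I-1)^++n\Delta;\ x^*\le1/2].\tag{3.15}$$

*Claim 1. Let $u,v\ge0$ be integers with $K=(u+1)(v+1)\le M/2$. With probability at least $1/16$, we have $x^*\le1/2$ and at least one of*

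$$S>u,\qquad I>v+1,\qquad\Delta\ge1/(16K).$$

After at most $u$ sniffs, the posterior density of an uninfected computer is at most $u+1$. Consider the event that one of the first $v+1$ infections occurs after at most $u$ sniffs and has $x_i\le1/(4K)$. A union bound shows that its probability is at most $1/4$. On the other hand,

$$P\big(x^*\le3/(16K)\big)\ge1-e^{-3/8}>5/16.$$

Subtracting proves the claim.

*Claim 2. Let $w\ge M$. With probability $\gtrsim M/w$, we have $x^*\le1/2$ and at least one of*

$$S>w^2/(2M),\qquad I\ge2,\qquad\Delta\ge1/(8w).$$

Put $\delta=1/(8w)$. Consider the instances whose two smallest failure probabilities satisfy $x'\in[1/(4M),1/(2M)]$ and $x''-x'\in[\delta,2\delta]$. Their joint density is $M(M-1)(1-x'')^{M-2}\ge M(M-1)/e$. These instances therefore have probability $\gtrsim M/w$.

Pair each instance with the one obtained by exchanging these two computers. Since $KL(x,x')\le(x-x')^2/(x'(1-x'))$, the divergence per sniff between paired instances is at most $64M\delta^2=M/w^2$. By Pinsker's inequality, the first $\lfloor w^2/(2M)\rfloor$ sniffs have total variation distance at most $1/2$.

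Only sniffs carry information before the first infection. Averaged over a pair, the probability that this infection comes within that many sniffs and hits the best computer is thus at most $3/4$. This proves the claim.

Now take $w=\Phi/\kappa$. If $w\ge M$, Claim 2 and (3.15) give

$$\frac{\mathrm{Gap}}p\gtrsim\frac Mw\min\Big\{\frac{\kappa w^2}M,\,C,\,\frac nw\Big\}=\min\Big\{\Phi,\frac{\kappa CM}\Phi,\frac{\kappa^2Mn}{\Phi^2}\Big\}=\Phi.$$

If $w<M$, put $N=\Phi/C$, $u=\lfloor w/12\rfloor$ and $v=\lfloor N/12\rfloor$. The first two terms of (3.13) give $N\le M$ and $wN\le M$. Thus $K\le1+M/4$, and since $K$ is an integer, $K\le M/2$. The last four terms give

$$K\le4\max\{1,w,N,wN\}\le4n/\Phi.$$

Each alternative of Claim 1 therefore costs $\gtrsim\Phi$ in (3.15).

Finally, consider a predetermined $u$ and a single target. If $\kappa u>\lfloor n/2\rfloor$, then $I=0$ and $\mathrm{Gap}\gtrsim pn$. Otherwise $S=u$ and $I\le1$. Apply Claim 1 with $v=0$ if $u+1\le M/2$, and Claim 2 with $w=\sqrt{2M(u+1)}$ if not. In both cases $E[\Delta;x^*\le1/2]\gtrsim1/(u+1)$, and (3.15) completes the proof. ∎

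### 3.3.3 Estimates for the Algorithms

Our policies sniff $S$ times, attack $I\ge1$ chosen computers until all are infected, and then only pull. Each infection after the first takes at most $1/s$ attacks on average and leads to detection with probability at most $q/s$. Hence (3.14) gives

$$\mathrm{Gap}\le p\,E\min\Big\{n,\ \kappa S+C(I-1)+\sum_i\Delta_iU_i\Big\}.\tag{3.16}$$

Here $S$ and $I$ refer to the uninterrupted plan, and $U_i$ to its first $n$ pulls. Using only $M'<M$ computers adds at most $pn/M'$ to the gap, since their smallest failure probability has mean $1/(M'+1)$.

Let $Z_i(j)$ be the square root of the number of zeros among the first $j$ samples of $i$. Chernoff's bound and $KL(x,x')\ge(\sqrt x-\sqrt{x'})^2$ give

$$P\big(|Z_i(j)-\sqrt{jx_i}|\ge v\ \big|\ x_i\big)\le2e^{-v^2}.\tag{3.17}$$

Write $*$ for the best computer. Let $X$ be Beta$(1,M-1)$, so that $EX=1/M$. Summing over the position of the best computer gives, for $f\ge0$,

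$$E\sum_{i\ne*}f(x^*,\Delta_i)=M\,E\int_0^{1-X}f(X,\delta)\,d\delta.\tag{3.18}$$

Put $g_i=\sqrt{x_i}-\sqrt{x^*}$. The condition $g_i\le\gamma$ means $\Delta_i\le2\gamma\sqrt{x^*}+\gamma^2$. Thus (3.18) implies

$$E\,\#\{i\ne*:g_i\le\gamma\}\le2\gamma\sqrt M+M\gamma^2,\qquad E\sum_i\Delta_i\mathbf 1\{g_i\le\gamma\}\le4\gamma^2+M\gamma^4.\tag{3.19}$$

### 3.3.4 Single-Target Algorithm

Suppose first that $\kappa M^2\le n$. Let $\tau$ be the first number in $M,2M,4M,\ldots$ that is at least $(n/\kappa)^{2/3}M^{-1/3}$.

1. **For** $j=M,2M,\ldots,\tau$, sniff until $j$ samples of each computer are available.
2. **Stop** as soon as some $Z_i(j)$ is at least $h_j=\sqrt{8\log(\tau/j)}$ below all the others.
3. **Attack** that computer until it is infected, and pull it thereafter.

Since $h_\tau=0$, the algorithm always stops. Ties are broken arbitrarily.

**Proposition 3.3.2** *In the setting of Section 3.3, some policy that attacks only one computer has*

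$$\mathrm{Gap}\lesssim p\min\{(\kappa^2Mn)^{1/3},\sqrt{\kappa n},n\}.$$

**Proof** Assume $\kappa M^2\le n$. Given the means, (3.17) bounds the probability of choosing $i\ne*$ at stage $j$ by

$$4e^{-(h_j+\sqrt jg_i)^2/4}\le4(j/\tau)^2e^{-jg_i^2/4}.$$

Average the second bound in (3.19) over an exponential $\gamma^2$ of mean $4/j$. Since $j\ge M$, this gives $E\sum_i\Delta_ie^{-jg_i^2/4}\lesssim1/j$. Summing over stages, the chosen computer has $E\Delta_i\lesssim1/\tau$.

Continuing past stage $j$ requires $Z_i(j)-Z_*(j)<h_j$ for some $i\ne*$. When $\sqrt jg_i>2h_j$, this has conditional probability at most $4e^{-jg_i^2/16}$. The first bound in (3.19), averaged in the same way, gives

$$P(S>j)\lesssim(1+h_j^2)\sqrt{M/j}.$$

Summing over stages, $ES\le M+\sum_{j<\tau}jP(S>j)\lesssim\sqrt{M\tau}$. By (3.16),

$$\mathrm{Gap}/p\lesssim\kappa\sqrt{M\tau}+n/\tau\lesssim(\kappa^2Mn)^{1/3},$$

which is the smallest of the three terms in this case.

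If $\kappa M^2>n\ge4\kappa$, use only $\lfloor\sqrt{n/\kappa}\rfloor$ computers to get $\mathrm{Gap}\lesssim p\sqrt{\kappa n}$. If $n<4\kappa$, the bound $\mathrm{Gap}\le pn$ suffices. ∎

### 3.3.5 Shortlist Algorithm

Set $L=5\log n$. The algorithm proceeds in rounds, each giving one sample of every surviving computer. After round $j$, it discards those whose $Z_i(j)$ exceeds the smallest surviving value by more than $2\sqrt L$. Let $N_j+1$ computers remain.

1. **If** $\kappa\le CM$, perform rounds by sniffing until the first $j\ge1$ with $\kappa j\ge CN_j$. **Else** do not sniff.
2. **Infect** all survivors.
3. **Continue** the rounds by pulling the survivors.

**Proposition 3.3.3** *In the setting of Section 3.3, some policy has $\mathrm{Gap}\lesssim p\Phi\log^2n$.*

**Proof** We may assume $M\le n$, since restricting to $n$ computers adds at most $p\le p\Phi$ to the gap. As $C\le n^2$, at most $2n^3$ rounds are relevant. By (3.17), all deviations in these rounds are below $\sqrt L$, except with probability $4/n$. The exception contributes $O(p)$ to (3.16), and we restrict all expectations below to its complement.

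The best computer then always survives, and every survivor of round $j$ has $g_i\le4\sqrt{L/j}$. Thus an infected computer $i\ne*$ is pulled at most $1+16L/g_i^2$ times. Since $g_i^2\ge\Delta_i^2/(4x_i)$,

$$\Delta_iU_i\le1+64L+\min\{64Lx^*/\Delta_i,\ n\Delta_i\}.$$

Apply (3.18) to the last term, splitting the integral at $1/n$. We obtain

$$E\sum_i\Delta_iU_i\lesssim L\,EI+L^2.\tag{3.20}$$

If $\kappa>CM$, this already gives $\mathrm{Gap}\lesssim pL^2CM$.

If $\kappa\le CM$, continuing after round $j$ requires $N_j\ge\max\{1,\kappa j/C\}$. Markov's inequality and (3.19) yield

$$P(S>j)\le8\sqrt{\frac{ML}j}\min\Big\{1,\frac C{\kappa j}\Big\}+\min\Big\{1,\frac{16CML}{\kappa j^2}\Big\}.$$

Summing over $j\ge1$ gives $\kappa ES\lesssim\kappa+\sqrt{\kappa CML}\lesssim\sqrt{\kappa CML}$. The stopping rule ensures $I-1\le C(I-1)\le\kappa S$. By (3.16) and (3.20), in both cases

$$\mathrm{Gap}\lesssim pL^2\min\{CM,\sqrt{\kappa CM}\}.$$

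Now restrict attention to $\lceil\sqrt{n/C}\rceil$ or $\lceil(n^2/(\kappa C))^{1/3}\rceil$ computers, using all $M$ if there are fewer. Adding the cost of restriction gives the terms $\sqrt{Cn}$ and $(\kappa Cn)^{1/3}$, respectively, whenever these are smaller than $n$. Proposition 3.3.2 supplies the remaining terms of (3.13). ∎

# CHAPTER 4: Analysis and Results

This chapter evaluates the bounds and draws their operational consequences.

## 4.1 Effect of Subnetwork Size

Without detection, Propositions 3.2.2 and 3.2.3 show that the smallest regret over all networks is asymptotic to $\rho$. So is the smallest gap to the perfect attacker on the router chain.

**Proposition 4.1.1** *In the setting of Section 3.2, let $M_0=n^{\beta(\beta+1)/(2\beta+1)}$. If $M/M_0\to0$, then*

$$t_*\sim\left(\frac{c\,\Gamma(\beta+1)M}{\kappa B(\alpha,\beta)}\right)^{\frac1{\beta+1}},\qquad\rho\sim\big[(\beta+1)c\,\Gamma(\beta+2)\big]^{\frac1{\beta+1}}\left(\frac n{t_*}\right)^{\frac\beta{\beta+1}}.$$

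*If $M/M_0\to\infty$, then*

$$\rho\sim(2\beta+1)\left[c\,\Gamma(\beta+1)\left(\frac{\kappa n}{\beta(\beta+1)}\right)^\beta\right]^{\frac1{2\beta+1}}.\tag{4.1}$$

**Proof** Proposition 3.2.1 shows that $M\theta_*^\beta$ tends to zero in the first case and to infinity in the second.

In the first case, $G(z)\sim aMz^\beta$ on $[\theta_*,y_*]$. Equation (3.4) gives the formula for $t_*$. Comparing (3.3) with (3.4) gives $y_*^{\beta+1}\sim(\beta+1)\theta_*^{\beta+1}$, and hence the formula for $\rho$.

In the second case, $G(z)\to1$ on that interval. With $v=\kappa t_*/\beta$, the same equations give $n\theta_*\sim(\beta+1)v$ and $\rho\sim(2\beta+1)v$. Substitution into $(n\theta_*)^{\beta+1}t_*^\beta=c\,\Gamma(\beta+2)n^\beta$ proves (4.1). ∎

Taking $\alpha=\beta=1$ gives the formulas of Section 1.3.

The right side of (4.1) is an asymptotic lower bound even for overlapping subnetworks of unrestricted size. Any such network can be simulated on one sufficiently large star. The simulation discards the extra samples, and replaces each attack on a router by an idle turn and a coin toss.

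**Conclusion:** Without detection, the best exponent that routers allow is $\beta/(2\beta+1)$, which is below $1/2$ for every Beta prior. Disjoint subnetworks must have size at least of order $M_0$ to reach this rate, a demanding requirement when $\beta$ is large.

## 4.2 Effect of Detections

Consider the star with a uniform prior and fixed $s$ and $\kappa$. If the risk $q$ is fixed and positive, then $C\asymp n$, and Propositions 3.3.1 and 3.3.2 match. Uniformly in $M\ge2$,

$$\inf_{\text{policies}}\mathrm{Gap}\asymp\min\{(Mn)^{1/3},\sqrt n\}.$$

If instead $q$ varies and $M\ge n$, formula (3.13) gives the following orders, up to a factor $O(\log^2n)$.

| Risk per attack | Optimal gap | Algorithm, applied to a subset |
|---|---|---|
| $q\le1/n$ | $n^{1/3}$ | Shortlist |
| $1/n\le q\le n^{-1/2}$ | $(qn^2)^{1/3}$ | Shortlist |
| $q\ge n^{-1/2}$ | $\sqrt n$ | Single-Target |

The rule proposed in [1] for this setting fixes its sniffing time in advance and attacks one computer. By Proposition 3.3.1, its gap is at least of order $\sqrt n$, however that time is tuned. With $O(\log n)$ sniffs, the gap is at least of order $n/\log n$.

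**Conclusion:** For fixed $M$ and fixed positive risk, stopping adaptively improves the gap to order $n^{1/3}$, and no policy improves that order.

# CHAPTER 5: Conclusions

Routers change the polynomial order of regret in the intrusion model. Without detection, and with disjoint subnetworks of growing size, formula (3.3) gives the best leading-order regret for every Beta prior. A chain of routers attains it. The attacker sniffs each router for a fixed time and then tests the computers that showed no failure. Interleaving these activities cannot improve the leading constant.

With one router and a uniform prior, formula (3.13) describes the trade-off among sniffing, infection time and detection risk. When only one computer is attacked and $M$ is small, the sniffing time must respond to the data.

Three questions remain open: the exact constant for bounded subnetworks, the logarithmic factors in Proposition 3.3.3, and detection in networks with several routers.

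# List of References

[1] D. Kronzilber, "Multi-armed bandit models of network intrusion in the cyber domain," M.S. thesis, Naval Postgraduate School, 2017.

[2] D. A. Berry, R. W. Chen, A. Zame, D. C. Heath, and L. A. Shepp, "Bandit problems with infinitely many arms," *Annals of Statistics*, vol. 25, no. 5, 1997.

[3] T. Bonald and A. Proutière, "Two-target algorithms for infinite-armed bandits with Bernoulli rewards," in *Advances in Neural Information Processing Systems*, 2013.

[4] H. P. Chan and S. Hu, "Infinite arms bandit: Optimality via confidence bounds," arXiv:1805.11793.

[5] M. Bayati, N. Hamidi, R. Johari, and K. Khosravi, "The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms," arXiv:2002.10121.

[6] S. Mannor and O. Shamir, "From bandits to experts: On the value of side-observations," arXiv:1106.2436.

[7] S. Buccapatnam, F. Liu, A. Eryilmaz, and N. B. Shroff, "Reward maximization under uncertainty: Leveraging side-observations on networks," *Journal of Machine Learning Research*, vol. 18, no. 216, 2018.

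[8] M. L. Weitzman, "Optimal search for the best alternative," *Econometrica*, vol. 47, no. 3, 1979.

[9] R. Kleinberg, B. Waggoner, and E. G. Weyl, "Descending price optimally coordinates search," arXiv:1603.07682.

[10] H. Chernoff, "Sequential tests for the mean of a normal distribution," in *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, vol. 1, 1961.

[11] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *Journal of Machine Learning Research*, vol. 7, 2006.

[12] M. Okamoto, "Some inequalities relating to the partial sum of binomial probabilities," *Annals of the Institute of Statistical Mathematics*, vol. 10, 1959.

[13] A. B. Chan, "Multi-armed bandit models for exploitation of cyber networks," thesis summary, 2021. Available: https://tdsi.nus.edu.sg/wp-content/uploads/2021/11/Alvin-Chan.pdf
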